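# Dimension-Free Anticoncentration in the Rank of a Gaussian Order Statistic, with Applications to Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a centered Gaussian vector with unit variances and pairwise correlations at most $\rho\in(0,1)$, and let $y\ge y_0>0$. The number of components above $y$ lies in $\{k,\dots,k+m-1\}$ with probability at most $Ck^{\varepsilon}(m^2/k)^{\gamma}$, where $\gamma=\min\{1/2,(1-\rho)/\rho\}$, $\varepsilon>0$ is arbitrary, and $C$ depends only on $\rho,y_0,\varepsilon$. The bound is sharp up to an arbitrarily small power of $k$ for every $\rho$ and every $m\le\sqrt k$. The Erdős–Littlewood–Offord exponent $1/2$ therefore holds exactly when $\rho\le 2/3$. Consequences for the robustness of $k$-family-wise error control are discussed.

## Introduction

Call a Gaussian vector *$\rho$-separated* if its components have unit variance and all covariances between distinct components are at most $\rho$. Singular covariance matrices and arbitrary negative correlations are allowed. For $X\in\mathbb R^p$, write $k\text{-max}(X)$ for its $k$-th largest component, $N(B)$ for the number of components in a set $B$, and $N_y=N((y,\infty))$. Then
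$$\mathrm P(k\text{-max}(X)>y)=\mathrm P(N_y\ge k).$$
Kozbur (2021) bounds the change in this probability when the level $y$ moves. This paper bounds the change when the rank $k$ moves. Throughout, $\rho\in(0,1)$ and
$$\gamma=\min\Big\{\frac12,\ \frac{1-\rho}{\rho}\Big\}.$$

**THEOREM 1.** *For $y_0,\varepsilon>0$ there is $C=C(\rho,y_0,\varepsilon)$ such that, for every $p$, every centered $\rho$-separated $X\in\mathbb R^p$, and all integers $k,m\ge1$,*
$$\sup_{y\ge y_0}\mathrm P(k\le N_y<k+m)\le Ck^{\varepsilon}\Big(\frac{m^2}{k}\Big)^{\gamma}.$$

**THEOREM 2.** *For $y,\varepsilon>0$ there is $c=c(\rho,y,\varepsilon)>0$ such that, for all integers $k\geq 1$ and $1\le m\le\sqrt k$, some centered $\rho$-separated vector satisfies*
$$\mathrm P(k\le N_y<k+m)\ge ck^{-\varepsilon}\Big(\frac{m^2}{k}\Big)^{\gamma}.$$

In particular, the largest possible value of $\mathrm P(N_y=k)$ is $k^{-1/2+o(1)}$ for $\rho\le2/3$, and $k^{-(1-\rho)/\rho+o(1)}$ for $\rho>2/3$. The proofs follow a review of earlier work and an outline of the argument. Multiple testing is discussed afterwards.

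Neither restriction in Theorem 1 can be dropped. If $X$ consists of $k$ copies of one variable, then $\mathrm P(N_y=k)$ does not decay with $k$. If $X=(Z,-Z)$ with $Z\sim\mathsf N(0,I_k)$, then $N_0=k$ almost surely.

For independent components $N_y$ is binomial, and point probabilities of order $k^{-1/2}$ are the simplest case of the theory of Littlewood and Offord (1943) and Erdős (1945). For dependent test statistics, Hall and Wang (2010) approximate exceedances under weak dependence, Song and Feng (2026) give expansions for fixed rank, and Dey and Bhandari (2025) bound the tail $\mathrm P(N_y\ge k)$. I know of no earlier bound on $\mathrm P(N_y=k)$ that tends to zero with $k$ under a pairwise condition alone.

Anticoncentration in the level is better understood. Chernozhukov, Chetverikov and Kato (2015) treat the maximum. Kozbur (2021) shows that $k\text{-max}(X)$ falls in an interval of length $\eta$ with probability at most $2\eta k(1+\mathrm E\|X\|_\infty)$. Qin, Yao, Zhao and Zhou (2026) prove a related surface area bound, also linear in $k$. Shen (2027) shows, under a pairwise condition, that gaps below the maximum are unlikely to be small.

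These results do not imply Theorem 1. The event $N_y=k$ says that $y$ falls between two consecutive order statistics, so one must show that this particular gap is unlikely to be *large*. Moreover, even for independent components the gap is typically of order $1/k$ at a fixed level, and a bound linear in $k$ says nothing at that width.

The argument separates two effects. First, the neighborhood of $y$ may be nearly empty although $k$ components lie above it. This is the source of the exponent $(1-\rho)/\rho$, which also appears in the lower tail of Gaussian maxima (Lopes and Yao, 2022).

**LEMMA 1.** *Let $0<\beta<\gamma$. There are $q=q(\rho,\beta)$ and $C=C(\rho,\beta,y_0)$ such that, for centered $\rho$-separated $X$ and all $y\ge y_0$, $k\ge3$, $t\ge1$, $0<w\le1$,*
$$\mathrm P\Big(k/2\le N_y\le3k,\ \ N\big([y-w/y,\ y+w/y]\big)\le t\Big)\le C\Big(\frac{\log k}{w}\Big)^{q}\Big(\frac tk\Big)^{\beta}.$$

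Second, if $n$ components are near $y$, they contribute fluctuations of order $\sqrt n$, however close $\rho$ is to one. To state this, write a $\rho$-separated vector as $Y_j=\mu_j+\langle\theta_j,g\rangle$, where $g$ is standard Gaussian and the $\theta_j$ are unit vectors.

**LEMMA 2.** *Let $\delta>0$, $L\ge n^\delta$ and $R\ge1$. Let $Y\in\mathbb R^n$ be $\rho$-separated, with arbitrary means. Suppose some vector $v$ satisfies $|v|\le L\sqrt n$ and $\langle\theta_j,v\rangle\ge1$ for all $j$. Then, for every integer $l$,*
$$\mathrm P\Big(\#\{j:Y_j>0\}=l,\ \ \#\{j:|Y_j|\le1/L\}\ge n/R\Big)\le C(\rho,\delta)\,\frac{(LR)^{11}}{\sqrt n}.$$

Lemma 2 is the main step. Its proof fits polynomials to the empirical distribution of $Y$ on shrinking intervals around zero. Pair correlations suffice to show that successive fits agree. A separate argument shows that the fitted density rarely vanishes. Theorem 1 follows by conditioning on a slightly perturbed copy of $X$ and multiplying the two bounds.

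Several tools are adapted from earlier work. Lemma 3 below is a variant of the monotonicity argument of Chernozhukov et al. (2015) and Kozbur (2021). Lemma 4 uses the Itô and heat flow approach to hypercontractive inequalities (Neveu, 1976; Ledoux, 2014). Lemma 5 is a finite version of the idea behind the representation of Dovbysh and Sudakov (1982). The polynomial fits are those of Alpert (1993).

Below, $C$ and $c$ denote positive constants that may change from line to line, and $\bar\Phi$ is the standard Gaussian upper tail. For centered $X$ and $\sigma\in(0,1)$, put $\omega=\sqrt{1-\sigma^2}$. A *$\sigma$-perturbation* of $X$ is a vector $X'$ with the law of $X$ such that
$$X'=\omega X+\sigma\xi',\qquad X=\omega X'+\sigma\xi,$$
where $\xi'$ is a copy of $X$ independent of $X$, and $\xi=\sigma X-\omega\xi'$ is a copy independent of $X'$.

## Three auxiliary lemmas

**LEMMA 3.** *Let $X$ be centered and $\rho$-separated, let $y,D>0$, let $K\geq 1$ be an integer, and put $s=2D/(1-\rho)$. Then*

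(a) $\mathrm E\big[N([y-D,y])\,\mathbf 1\{N_y\le K\}\big]\le(K+1)e^{sy+s^2/2}$,

(b) $\mathrm E\big[N_{y+D}\,\mathbf 1\{N_y\le K\}\big]\le(K+1)e^{-Dy/2}$.

*Proof.* Let $A_j$ be the event that at most $K$ indices $i\ne j$ have $X_i\ge X_j$. At most $K+1$ of these events occur together, so $\sum_j\mathrm P(A_j)\le K+1$. View events as sets of values of $g$. For any event $B$ and real $t$,
$$\mathrm P(B+t\theta_j)=\mathrm E\big[\mathbf 1_Be^{-tX_j-t^2/2}\big].$$

For (a), take $B=\{y-D\le X_j\le y,\ N_y\le K\}$ and $t=s$. The shift takes component $j$ above $y+\rho s$. Every other component that was at most $y$ ends at or below $y+\rho s$. Hence $B+s\theta_j\subseteq A_j$, and $\mathrm P(B)\le e^{sy+s^2/2}\mathrm P(A_j)$.

For (b), take $B=\{X_j>y+D,\ N_y\le K\}$ and $t=-D/2$. The same comparison applies at the level $y+D/2$, and the exponential factor is at least $e^{Dy/2}$ on $B$. Summing over $j$ proves both claims. ∎

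**LEMMA 4.** *Let $0<\beta<(1-\rho)/\rho$. There are $q_0,C$, depending only on $\rho,\beta$, with the following property. If $Y\in\mathbb R^n$ is $\rho$-separated and $B$ is an interval with $\mathrm P(Y_j\in B)\ge\pi>0$ for all $j$, then for $t\ge1$,*
$$\mathrm P(\#\{j:Y_j\in B\}\le t)\le C\Big(\frac{t}{n\pi^{q_0}}\Big)^\beta .$$

*Proof.* Choose $\rho'>\rho$ with $(1+\beta)\rho'<1$, and set
$$q_0=\frac1{1-(1+\beta)\rho'},\qquad c_0=\frac4{(\sqrt{\rho'}-\sqrt\rho)^2}.$$
Realize $g=W_1$ for a Brownian motion $W$ with filtration $\mathcal F$. The martingale $h_j(u)=\mathrm P(Y_j\in B\mid\mathcal F_u)$ is positive for $u<1$, so $dh_j=h_jb_j\langle\theta_j,dW\rangle$ for some process $b_j$. Put
$$S=c_0+\sum_jh_j^{q_0},\qquad \Gamma=\sum_jh_j^{q_0}b_j^2 .$$
Then
$$dS=q_0\Big\langle\sum_jh_j^{q_0}b_j\theta_j,\ dW\Big\rangle+\tfrac12q_0(q_0-1)\Gamma\,du.$$

For nonnegative $a_j$, separation gives $|\sum a_j\theta_j|\le\sqrt\rho\|a\|_1+\|a\|_2$. Splitting into positive and negative parts gives $|\sum a_j\theta_j|\le\sqrt\rho\|a\|_1+2\|a\|_2$ for arbitrary signs. By Cauchy–Schwarz and $h_j\le1$,
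$$\Big|\sum_jh_j^{q_0}b_j\theta_j\Big|\le(\sqrt{\rho S}+2)\sqrt\Gamma\le\sqrt{\rho'S\Gamma}.$$
By Itô's formula, the drift of $S^{-\beta}$ is therefore at most
$$\tfrac12\beta q_0^2S^{-\beta-1}\Gamma\,\big[(1+\beta)\rho'-(1-1/q_0)\big]=0.$$
Thus $S^{-\beta}$ is a bounded supermartingale, and
$$\mathrm E\big(c_0+\#\{j:Y_j\in B\}\big)^{-\beta}\le(n\pi^{q_0})^{-\beta}.$$
Markov's inequality finishes the proof. ∎

**LEMMA 5.** *For $\kappa\in(0,1)$ there is $c_\kappa=c(\kappa,\rho)>0$ such that, for each fixed $u\in(0,1]$,*
$$\mathrm P\Big(\#\{j:|Y_j|\le8\}\ge\kappa n,\ \ \#\{j:|Y_j|\le u\}\le c_\kappa un\Big)\longrightarrow0$$
*as $n\to\infty$, uniformly over $\rho$-separated $Y\in\mathbb R^n$.*

*Proof.* Put $s_0=\sqrt{2(1-\rho)}/4$. Consider a Gaussian variable $\zeta$ with standard deviation in $[s_0,1]$. If $\mathrm P(|\zeta|\le8)>\kappa/2$, its mean is bounded in terms of $\kappa$, so its density on $[-1,1]$ is at least some $c'=c'(\kappa,\rho)>0$. Consequently the function
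$$\psi=u^{-1}\mathbf 1_{[-u,u]}-c'\mathbf 1_{[-8,8]}+c'\kappa/2$$
satisfies $\mathrm E\psi(\zeta)\ge0$, whatever the mean of $\zeta$. Set $c_\kappa=c'\kappa/4$. On the event in the lemma, $\sum_j\psi(Y_j)\le-c_\kappa n$.

Let $V$ be the span of the top $d$ eigenvectors of $\sum_j\theta_j\theta_j^\top$, and let $z_j$ be the projection of $\theta_j$ on $V^\perp$. This matrix has trace $n$, so its remaining eigenvalues are at most $n/d$. Hence $\sum_{i,j}\langle z_i,z_j\rangle^2\le n^2/d$.

The $\theta_j$ are at mutual distance at least $4s_0$. Those with $|z_j|<s_0$ thus project to a $2s_0$-separated subset of the unit ball of $V$, and there are at most $(1+1/s_0)^d$ of them. Let $d\to\infty$ slowly enough that this number is $o(n)$, and discard these indices.

Condition on the projection of $g$ on $V$. Each remaining $\psi(Y_j)$ has nonnegative conditional mean. Gebelein's (1941) inequality says that functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. The conditional variance of the remaining sum is therefore at most
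$$\|\psi\|_\infty^2s_0^{-2}\sum_{i,j}|\langle z_i,z_j\rangle|\le\|\psi\|_\infty^2s_0^{-2}n^2/\sqrt d=o(n^2).$$
Chebyshev's inequality proves the lemma. ∎

## Proof of Lemma 1

Put $\ell=\lceil2\log k\rceil$. Lemma 3(b), with $D=\ell/y$ and $K=3k$, gives
$$\mathrm P(N_{y+D}\ge k/4,\ N_y\le3k)\le16/k.$$
Outside this event, the event in Lemma 1 implies that one of the intervals $(z-1/y,z]$, with $z=y+i/y$ and $1\le i\le\ell$, contains at least $k/(4\ell)$ components. Fix $i$. Let $B$ be the event that this interval does so and that $N([y-w/y,y+w/y])\le t$.

Take a $\sigma$-perturbation with $\omega^2=y/z$. Then $\sigma^2=i/(y^2+i)$, so $c\le\sigma y\le\sqrt\ell$. Also
$$\omega X_j'-y=\omega^2(X_j-z)+\omega\sigma\xi_j'.$$
Condition on $X$, in the event $B$. Since $\mathrm P(|\xi_j'|>2)\le1/4$, Markov's inequality shows that, with probability at least $1/2$, at least half of the components in $(z-1/y,z]$ have $|\xi_j'|\le2$. Their indices belong to
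$$J=\{j:|\omega X_j'-y|\le1/y+2\sigma\}.$$
Hence
$$\mathrm P(B)\le2\,\mathrm P\big(|J|\ge k/(8\ell),\ N([y-w/y,y+w/y])\le t\big).$$

Now condition on $X'$ instead. The vector $(X_j/\sigma)_{j\in J}$ is $\rho$-separated, with means within $C$ of $y/\sigma$. Each $X_j$ with $j\in J$ therefore falls in $[y-w/y,y+w/y]$ with probability at least $cw/\sqrt\ell$. Lemma 4 gives
$$\mathrm P(B)\le C(\ell t/k)^\beta(\sqrt\ell/w)^{q_0\beta}.$$
Summing over $i$ proves the lemma with $q=q_0+2$. ∎

## Proof of Lemma 2

Constants in this proof depend on $\rho$ and $\delta$. Assume that $n$ is large and $LR\le n^{1/22}$, since otherwise the bound is trivial. Put
$$r=\lceil1/\delta\rceil+1,\qquad \tau=\frac n{RL^2},\qquad i_*=\lceil\log_2n\rceil .$$
For $i\geq 0$, put $\eta_i=2^{-i}/L$, $I_i=[-\eta_i,\eta_i]$ and $b_i=\#\{j:Y_j\in I_i\}$.

Let $Q_i$ be the polynomial of degree less than $r$ such that
$$\int_{I_i}fQ_i=\sum_{j:Y_j\in I_i}f(Y_j)$$
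for every polynomial $f$ of degree less than $r$. Write $e_i=\sup_{I_i}|Q_i|$. Taking $f=1$, and expanding $Q_i$ in Legendre polynomials, gives respectively the two inequalities
$$\frac{b_i}{2\eta_i}\le e_i\le r^2\frac{b_i}{2\eta_i}.\tag{1}$$

Call $i$ *irregular* if $\sup_{I_{i+1}}|Q_{i+1}-Q_i|>\tau$. Let $\iota$ be the first irregular index below $i_*$, with $\iota=i_*$ if there is none. Then
$$\sup_{I_{i'}}|Q_{i'}-Q_i|\le i_*\tau\qquad(i\le i'\le\iota).\tag{2}$$
Since $e_0\le r^2nL$, it follows from (1) and (2) that
$$\#\{j:|Y_j|\le\eta\}\le CnL\eta\qquad(\eta\ge\eta_\iota).\tag{3}$$
The cases $b_\iota>0$ and $b_\iota=0$ are treated separately.

*Step 1: the case $b_\iota>0$.* Let $H(\eta)$ be the event that the $l$-th or the $(l+1)$-th largest component of $Y$ exists and lies in $[-\eta,\eta]$. If exactly $l$ components are positive and $b_\iota>0$, then $H(\eta_\iota)$ occurs.

When $g$ moves in the direction $v/|v|$, every component increases at rate at least $1/|v|$, and so does every order statistic. Conditioning on the part of $g$ orthogonal to $v$ gives
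$$\mathrm P(H(\eta))\le2\eta|v|\le2\eta L\sqrt n.\tag{4}$$
The contribution of $\iota=i_*$ is thus at most $2/\sqrt n$.

Fix $i<i_*$ and put $\sigma=L\eta_i/2\le1/2$. Write $Y=Y'+\sigma\xi$, where $\xi$ is a centered copy of $Y$ and $Y'$ is an independent Gaussian vector. Outside probability $1/n$, we have $\|\xi\|_\infty\le L$. Define $J=\{j:|Y_j'|\le2L\sigma\}$. On the event $\{\iota=i,\ \|\xi\|_\infty\le L\}\cap H(\eta_i)$, the following hold:

- Every $j$ with $Y_j\in I_i$ belongs to $J$.
- By (3), $|J|\le CnL^3\eta_i$.
- The analogue of $H(2L\sigma)$ holds for $Y'$. By the argument for (4), this has probability at most $CL^3\eta_i\sqrt n$.

Fix $r$ distinct points $x_a\in[-1/2,1/2]$. By equivalence of norms on polynomials, irregularity of $i$ implies $|(Q_{i+1}-Q_i)(\eta_ix_a)|\ge c\tau$ for some $a$. Moreover,
$$(Q_{i+1}-Q_i)(\eta_ix_a)=\eta_i^{-1}\sum_j\psi_a(Y_j/\eta_i),$$
where $\psi_a$ is a fixed bounded function supported on $[-1,1]$. Both fits reproduce a polynomial density of degree less than $r$, so $\psi_a$ is orthogonal to all such polynomials.

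Put $\rho_1=(3+\rho)/4$. For each $j$, at most one $j'$ has $\langle\theta_j,\theta_{j'}\rangle<-\rho_1$, because two such vectors would be closer than $\sqrt{2(1-\rho)}$ to each other. For every other $j'\ne j$, the conditional density of $(Y_j,Y_{j'})/\sigma$ given $Y'$ has derivatives of order $r$ bounded by $C$. Taylor expansion in the first variable gives
$$\big|\mathrm E[\psi_a(Y_j/\eta_i)\psi_a(Y_{j'}/\eta_i)\mid Y']\big|\le C(\eta_i/\sigma)^r\le C/n.$$
Thus $\sum_{j\in J}\psi_a(Y_j/\eta_i)$ has conditional second moment at most $C|J|$. Chebyshev's inequality and the three facts above yield
$$\mathrm P(\iota=i,\ H(\eta_i))\le\frac1n+CL^3\eta_i\sqrt n\cdot\frac{nL^3\eta_i}{(\eta_i\tau)^2}\le\frac{CL^{10}R^2}{\sqrt n}.$$
There are $i_*\le CL$ values of $i$, so this case obeys the required bound.

*Step 2: consequences of $b_\iota=0$.* It remains to show that $B_0=\{b_0\ge n/R,\ b_\iota=0\}$ has probability at most $3/n$.

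Choose $A=A(r)\ge2$ such that $\sup_{I_{i+1}}|f|\ge(2/A)\sup_{I_i}|f|$ for all polynomials $f$ of degree less than $r$. Put $M=\lfloor\log L/\log A\rfloor$, so that $c\log n\le M<i_*$.

On $B_0$, (1) gives $e_0\ge L^2\tau$. For $i<\iota$ we have $e_{i+1}\ge2e_i/A-\tau$. By induction,
$$e_{i+1}\ge e_i/A\quad(i<\min\{M,\iota\}),\qquad e_i\ge L\tau\quad(i\le\min\{M,\iota\}).$$
Since $Q_\iota=0$, this forces $\iota>M$. By (2), also $|Q_i(0)|\le i_*\tau$ for $i\le M$.

Let $h\ge1$ be a fixed integer, chosen in Step 3. Markov's inequality for polynomials gives $\sup_{I_i}|Q_i'|\le r^2e_i/\eta_i$. Hence, for $i+h\le M$ and large $n$,
$$e_{i+h}\le2i_*\tau+r^22^{-h}e_i\le2r^22^{-h}e_i .$$
Using (1) and $\eta_M\ge L^{-2}$, these estimates become
$$b_i\ge\sqrt n,\qquad b_{i-u}\le r^2(2A)^ub_i,\qquad b_{i+h}\le2r^44^{-h}b_i,\tag{5}$$
whenever $u\ge0$ and the indices lie in $[0,M]$.

The last inequality says that the counts shrink at least quadratically with the length of the interval. Step 3 shows that this is very unlikely to persist over many scales. Let $B$ be the event that (5) holds and $\max_j|Y_j-\mu_j|\le L$. The latter condition fails with probability at most $1/n$, so it suffices to prove $\mathrm P(B)\le2/n$.

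*Step 3: bounding $\mathrm P(B)$.* Realize $g=W_1$ for a Brownian motion $W$ with filtration $\mathcal F$, and put
$$Y_j^i=\mu_j+\langle\theta_j,W_{1-\eta_i^2}\rangle,\qquad J_i=\{j:|Y_j^i|\le6\eta_i\}.$$
Condition on $W_1$, in the event $B$. By the Brownian bridge formula, $Y_j^i-Y_j$ is Gaussian with variance at most $\eta_i^2$. Its mean is at most $\eta_i^2L\le\eta_i$ in absolute value. Therefore
$$\mathrm P\big(|Y_j^i-Y_j|>(1+x)\eta_i\mid W_1\big)\le2e^{-x^2/2}.\tag{6}$$
For $M/2\le i\le M$, summing over dyadic shells and using (5) gives
$$\mathrm E[|J_i|\mid W_1]\le b_{i-3}+2\sum_{u=3}^{i-1}b_{i-u-1}e^{-(2^u-7)^2/2}+2ne^{-(2^i-7)^2/2}\le C_1b_i.$$
Here $C_1\ge1$ depends only on $r$, and not on $h$. The last term in the middle expression is negligible because $2^i\ge n^c$.

Let $\mathcal I$ be the set of multiples of $h$ in $[M/2,M-h]$, and fix $i\in\mathcal I$. By (6), an index with $Y_j\in I_i$ satisfies both $|Y_j^i|\le6\eta_i$ and $|Y_j^{i+h}|\le6\eta_i$, except with probability $4e^{-8}<1/100$. Three applications of Markov's inequality show that, with conditional probability at least $3/4$, at least $b_i/2$ indices do so, $|J_i|\le10C_1b_i$, and $|J_{i+h}|\le10C_1b_{i+h}$.

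Put $\kappa=1/(20C_1)$ and $C_2=40r^4C_1$. Together with (5), these three properties imply the event
$$G_i=\Big\{|J_i|\ge\tfrac12\sqrt n,\quad \#\{j\in J_i:|Y_j^{i+h}|\le6\eta_i\}\ge\kappa|J_i|,\quad |J_{i+h}|\le C_24^{-h}|J_i|\Big\}.$$
So $\mathrm P(G_i\mid W_1)\ge3/4$ on $B$. Applying Markov's inequality to the number of failures gives
$$\mathrm P(B)\le2\,\mathrm P(\text{at least half of the }G_i,\ i\in\mathcal I,\text{ occur}).\tag{7}$$

Now fix $h$ so large that $C_22^{-h}\le c_\kappa$, with $c_\kappa$ from Lemma 5, and run time forward. Put $s=\eta_i\sqrt{1-4^{-h}}\in[3\eta_i/4,\eta_i]$. Given $\mathcal F_{1-\eta_i^2}$, the vector $(Y_j^{i+h}/s)_{j\in J_i}$ is $\rho$-separated, and $G_i$ implies the event of Lemma 5 for this vector with $u=2^{-h}$. Hence
$$\mathrm P(G_i\mid\mathcal F_{1-\eta_i^2})\le\epsilon_n$$
for a deterministic sequence $\epsilon_n\to0$.

Each $G_i$ is $\mathcal F_{1-\eta_{i+h}^2}$-measurable. By successive conditioning, the right side of (7) is at most $2\cdot2^{|\mathcal I|}\epsilon_n^{|\mathcal I|/2}$. Since $|\mathcal I|\ge c\log n$, this is at most $2/n$ for large $n$. ∎

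## Proof of Theorem 1

Let $\mathcal E=\{k\le N_y<k+m\}$. Assume that $k$ is large, $m\le\sqrt k$ and $\mathrm P(\mathcal E)\ge1/k$, since the other cases are trivial. Fix $\beta\in(0,\gamma)$ and an integer $T$, and put
$$L=k^{1/T^2},\qquad R=k^{2/T},\qquad w=L^{-3T}=k^{-3/T}.$$
Events of probability $O(1/k)$ will be discarded. They are negligible because $1/k\le(m^2/k)^\beta$.

*Step 1: preliminary bounds.* Apply Lemma 3(a) with $K=2k$ and $D=y+2\sqrt{\log k}$. Since $\mathrm P(X_j<y-D)\le k^{-2}$,
$$p(k^{-1}-k^{-2})\le\mathrm E\big[N([y-D,\infty))\mathbf 1_{\mathcal E}\big]\le2k+(2k+1)e^{C(y^2+\log k)}.$$
Thus
$$\log p\le C(y^2+\log k).\tag{8}$$
Next let $U=\{j:X_j\ge y-1/y\}$. Lemma 3(a) with $D=1/y$ gives $\mathrm E[|U|\mathbf 1_{\mathcal E}]\le Ck$. So we may restrict attention to $|U|\le k^2$.

*Step 2: choosing a scale.* For $0\le s\le T$, let $a_s=\#\{j:|X_j-y|\le L^{-3s}/y\}$. By Lemma 1,
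$$\mathrm P(\mathcal E,\ a_T=0)\le C(\log k/w)^qk^{-\beta}.$$
If $a_T\ge1$, then $a_0\le k^2=R^T$ implies $a_{s+1}\ge a_s/R$ for some $s<T$. Fix $s$, and define
$$\mathcal E_s=\mathcal E\cap\{|U|\le k^2,\ a_{s+1}\ge\max(1,a_s/R)\}.$$

*Step 3: localization.* Take a $\sigma$-perturbation with $\sigma=L^{-3s-2}/y$, and write $X_j'=\langle\theta_j,g'\rangle$. Define
$$U'=\{j:\omega X_j'\ge y-L\sigma\},\qquad J=\{j:|\omega X_j'-y|\le L\sigma\},\qquad n=|J|.$$

Since $\xi$ is independent of $X'$, we may assume $|\xi_j|\le L/2$ for the first $\min\{|U'|,k^2+1\}$ indices in $U'$. These indices then belong to $U$, so they exhaust $U'$.

Since $\xi'$ is independent of $X$, we may also assume $|\xi_j'|\le L/2$ for all $j\in U$. Then $X_j\ge y-\sigma$ implies
$$\omega X_j'\ge(1-\sigma^2)(y-\sigma)-L\sigma/2\ge y-L\sigma,$$
and so $j\in U'$.

Put $Y_j=(X_j-y)/\sigma$ for $j\in J$. On what remains of $\mathcal E_s$, these observations give $1\le n\le a_s\le k^2$ and
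$$N_y=|U'\setminus J|+\#\{j\in J:Y_j>0\},\qquad \#\{j\in J:|Y_j|\le1/L\}=a_{s+1}\ge n/R.\tag{9}$$

*Step 4: the direction $v$.* For a set $S$ of indices, let $\Pi_S$ be the projection on the span of $\{\theta_j:j\in S\}$. We have $\mathrm E\exp(|\Pi_Sg'|^2/4)\le2^{|S|/2}$. A union bound therefore shows that, outside probability $O(k^{-2})$,
$$|\Pi_Sg'|^2\le8|S|\log(pk)\quad\text{for every }S.$$
Set $v=2\Pi_Jg'/y$. For $j\in J$ we have $\langle\theta_j,v\rangle=2X_j'/y\ge1$. By (8), $|v|^2\le Cn\log k\le L^2n$.

Given $g'$, Lemma 2 applies to $(Y_j)_{j\in J}$ with $\delta=1/(2T^2)$. The first identity in (9) leaves $m$ possible values of $l$, all determined by $g'$. The conditional probability of what remains of $\mathcal E_s$ is thus at most
$$\min\{1,\ Cm(LR)^{11}/\sqrt n\}\le C(LR)^{11}(m^2/n)^\beta,\tag{10}$$
where $2\beta\le1$ was used.

*Step 5: the law of $n$.* Suppose that $2^u\le n<2^{u+1}\le k/2$, and put $y'=y/\omega\ge y_0$. By (9), the number of components of $X'$ above $y'$ differs from $N_y$ by at most $n$, so it lies in $[k/2,3k]$. Every $j$ with $|X_j'-y'|\le w/y'$ belongs to $J$, so there are at most $2^{u+1}$ such indices.

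By Lemma 1 applied to $X'$, these two properties of $X'$ hold together with probability at most
$$C(\log k/w)^q(2^u/k)^\beta.\tag{11}$$
When $2^{u+1}>k/2$, the bound (11) holds trivially for any event.

Multiply (10) and (11), and sum over the $O(\log k)$ values of $u$ and the $T$ values of $s$. Together with Step 2, this gives
$$\mathrm P(\mathcal E)\le Ck^{(34+3q)/T}(m^2/k)^\beta\le Ck^{(34+3q)/T+\gamma-\beta}(m^2/k)^\gamma.$$
The constant $q$ does not depend on $T$. Choose $\beta$ within $\varepsilon/2$ of $\gamma$, and then $T\ge2(34+3q)/\varepsilon$. ∎

## Proof of Theorem 2

For $\rho\le2/3$, take $p=\lceil k/\bar\Phi(y)\rceil$ independent components. The binomial local limit theorem gives $\mathrm P(k\le N_y<k+m)\ge cm/\sqrt k$.

Now let $\rho>2/3$, and let $Z,W_1,W_2,\dots$ be independent standard Gaussian variables. For $m$ bounded by a constant, take $X_j=\sqrt\rho Z+\sqrt{1-\rho}\,W_j$ with $j\le k$. With probability at least $1/2$, all these $W_j$ are at least $-\sqrt{2\log(2k)}$. Therefore
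$$\mathrm P(N_y=k)\ge\tfrac12\bar\Phi\Big(\frac{y+\sqrt{2(1-\rho)\log(2k)}}{\sqrt\rho}\Big)=k^{-\gamma-o(1)}.$$

For larger $m$, the effects of $Z$ on several groups are made to cancel. Fix an integer $r\ge2/\varepsilon$ and numbers $\sqrt\rho=\lambda_0>\lambda_1>\dots>\lambda_r>0$. Group $a$ has $k_a$ components of the form
$$(-1)^a\lambda_aZ+\sqrt{1-\lambda_a^2}\,W_j,$$
each with its own $W_j$. The resulting vector is $\rho$-separated. Put
$$f_a(u)=\bar\Phi\Big(\frac{\lambda_au-(-1)^ay}{\sqrt{1-\lambda_a^2}}\Big).$$
Given $Z$, the count $N_y$ is a sum of independent Bernoulli variables, with
$$\mathrm E[N_y\mid Z]=\sum_{a\text{ even}}k_a-\sum_a(-1)^ak_af_a(Z),\qquad \operatorname{Var}(N_y\mid Z)\le\sum_ak_af_a(Z).$$

Let $F_{a,u}(x)=f_a(u+x/u)/f_a(u)$ and $t_a=\lambda_a^2/(1-\lambda_a^2)$. As $u\to\infty$, $F_{a,u}(x)\to e^{-t_ax}$ uniformly on $[-1,1]$, together with its first $r$ derivatives. Consider the linear system
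$$c_0=1,\qquad\sum_a(-1)^ac_aF_{a,u}^{(j)}(0)=0\quad(0\le j<r).$$
Its limit is a nonsingular Vandermonde system, whose solution has $(-1)^ac_a$ proportional to $1/\prod_{b\ne a}(t_a-t_b)$. Hence all the limiting $c_a$ are positive. For all sufficiently large $u$, the system thus has a positive, uniformly bounded solution, and
$$\Big|\sum_a(-1)^ac_aF_{a,u}(x)\Big|\le C|x|^r\qquad(|x|\le1).$$

For a small constant $c_*>0$, define $u$, $\nu$ and $k_a$ by
$$f_0(u)=\frac{c_*m^2}k,\qquad \nu\sum_{a\text{ even}}\frac{c_a}{f_a(u)}=k+\frac m2,\qquad k_a=\Big\lfloor\frac{\nu c_a}{f_a(u)}\Big\rfloor .$$
Small $c_*$ makes $u$ large enough, and $\nu\le2c_*m^2$.

Suppose $|Z-u|\le k^{-1/r}/u$. Then the conditional mean of $N_y$ is within $C$ of $k+m/2$. The conditional variance is at most $C\nu\le m^2/32$, provided $c_*$ is small. For $m$ above a constant, Chebyshev's inequality gives $k\le N_y<k+m$ with conditional probability at least $1/2$. Hence
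$$\mathrm P(k\le N_y<k+m)\ge ck^{-1/r}u^{-1}e^{-u^2/2}.$$
Finally, the definition of $u$ gives $u^2/2\le\gamma\log(k/m^2)+C\sqrt{\log k}$, which proves the theorem. ∎

## Discussion of applications to multiple testing

Let $T_1,\dots,T_p$ be the test statistics of the true null hypotheses, and reject a hypothesis when its statistic exceeds $y$. The $k$-family-wise error rate, $k$-FWER, is the probability of at least $k$ false rejections. Suppose the critical value is calibrated to a centered $\rho$-separated vector $X$, so that $\mathrm P(k\text{-max}(X)>y)\le\alpha$, and suppose $y\ge y_0$.

In a large study, some statistics may not follow the Gaussian model. Assume only that $T_j\le X_j$ for all but at most $m\le k/2$ indices. The exceptional indices may depend on the data, and their statistics may be arbitrary. At least $k$ false rejections then force $N_y\ge k-m$. Theorem 1 gives
$$k\text{-FWER}\le\alpha+Ck^\varepsilon(m^2/k)^\gamma .$$
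For every fixed $\rho<1$ and $\eta>0$, up to $k^{1/2-\eta}$ arbitrary statistics therefore leave error control intact as $k\to\infty$, uniformly in $p$.

The same bound holds for the step-down method of Romano and Wolf (2007) with nonrandom monotone critical values, when the critical value for the set of true nulls satisfies the conditions on $y$. Their Theorem 2.1 bounds the error rate by the probability just considered. The bound also covers two-sided tests when all correlations lie in $[-\rho,\rho]$, by applying Theorem 1 to $(X,-X)$.

The tolerance $k^{1/2-\eta}$ cannot be raised to $\sqrt k$. For independent statistics with $p=4k$ and an exact critical value, $N_y$ has standard deviation of order $\sqrt k$. Inflating $\sqrt k$ of the unrejected statistics then raises the error rate by a constant.

Separation is also essential. Take many independent blocks, each consisting of $k-1$ identical statistics. The number of rejected blocks is nearly Poisson, and an error requires two of them. After a single unrejected statistic is corrupted, one block is enough. For small $\alpha$, the error rate rises from $\alpha$ to approximately $\sqrt{2\alpha}$, however large $k$ is.

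## Additional remarks

Three questions remain open. First, the proof does not remove the factor $k^\varepsilon$. It is natural to ask whether $\mathrm P(N_y=k)\le C/\sqrt k$ for $\rho<2/3$, and whether a logarithmic correction appears at $\rho=2/3$. Second, the counterexample at $y=0$ uses correlations equal to $-1$. The correct exponent at $y=0$ when all correlations lie in $[-\rho,\rho]$ is not determined here, because the construction of $v$ requires $y>0$. Third, the application treats the critical value as nonrandom. Extending it to bootstrap critical values would require combining Theorem 1 with anticoncentration in the level.

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

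Dey, M. and Bhandari, S. K. (2025). Some results on generalized familywise error rate controlling procedures under dependence. arXiv:2504.17611.

Dovbysh, L. N. and Sudakov, V. N. (1982). Gram–de Finetti matrices. *Zap. Nauchn. Sem. LOMI* 119.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21.

Hall, P. and Wang, Q. (2010). Strong approximations of level exceedences related to multiple hypothesis testing. arXiv:1010.1672.

Kozbur, D. (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv:2107.10766.

Ledoux, M. (2014). Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities. In *Geometric Aspects of Functional Analysis*. Springer.

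Littlewood, J. E. and Offord, A. C. (1943). On the number of real roots of a random algebraic equation (III). *Mat. Sbornik* 12.

Lopes, M. E. and Yao, J. (2022). A sharp lower-tail bound for Gaussian maxima with application to bootstrap methods in high dimensions. *Electron. J. Stat.* 16. arXiv:1809.08539.

Neveu, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré B* 12.

Qin, M., Yao, P., Zhao, M. and Zhou, H. (2026). Fooling thresholds of halfspaces. arXiv:2609.21329.

Romano, J. P. and Wolf, M. (2007). Control of generalized error rates in multiple testing. *Ann. Statist.* 35.

Shen, S. (2027). Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.

Song, F. and Feng, L. (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.
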